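\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\tr}{tr}

\title{Neural Optimal Transport with\\ Non-Convex Cost Functionals}
\author{Claude}
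\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural solvers for optimal transport (OT) with a general cost functional rest on a maximin reformulation. It is known for convex functionals, and its error analysis requires strong convexity. We extend both to non-convex functionals, up to a sharp threshold. Let the functional be $\beta$-convex, where $\beta$ may be negative. If the source has a bounded, compactly supported density and the first variations of the functional are uniformly twisted, then the source adds an explicit amount $\kappa>0$ to $\beta$. For $\beta\ge-\kappa$, the reformulation is exact for every target. For $\beta>-\kappa$, the OT plan is unique and deterministic, and a solution with duality gaps $\eps_1,\eps_2$ is within $2\sqrt{(\eps_1+\eps_2)/(\beta+\kappa)}$ of the OT map in $L^1$. The threshold and the constant are optimal in every dimension. The results apply to unregularized fused Gromov--Wasserstein functionals. For a Gaussian source and the inner-product distortion, we find the admissible weight of the Gromov--Wasserstein term up to a universal factor. It does not depend on the dimension.
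\end{abstract}

\section{Introduction}

Continuous optimal transport (OT) solvers learn a map between two distributions which can be applied to unseen points. Many of them train the map $T$ against a potential $v$ in a problem of the form $\sup_v\inf_T\cL(v,T)$. \citet{gnot} brought this approach to \textbf{general cost functionals} $\cF(\pi)$, which may depend nonlinearly on the whole transport plan $\pi$. They proved that the maximin value is the OT cost if $\cF$ is convex, that optimal saddle points give OT maps if $\cF$ is strictly convex, and that the duality gaps bound the error if $\cF$ is strongly convex.

Some natural requirements on a map are not convex. For example, asking the map to preserve the geometry of \emph{pairs} of points leads to the fused Gromov--Wasserstein functional \citep{vayer}, whose standard versions are \emph{concave} on the set of transport plans. None of the three results applies to it, however small the weight of the pairwise term.

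We show that a source with a density compensates for a definite amount of non-convexity. Our \textbf{main contributions} are as follows.
\begin{enumerate}
\item We prove the maximin reformulation for $\beta$-convex functionals with $\beta\ge-\kappa$, where $\kappa$ is an explicit constant determined by the source and by the first variations of $\cF$ (\S\ref{sec-maximin}).
\item For $\beta>-\kappa$, we prove that every optimal saddle point gives the unique OT map, and we bound the error by the duality gaps (\S\ref{sec-error}). We show that neither the threshold nor the constant in the bound can be improved (\S\ref{sec-sharp}).
\item We apply the results to fused Gromov--Wasserstein functionals (\S\ref{sec-fgw}) and to guided functionals (\S\ref{sec-guided}).
\end{enumerate}
In the model case, the source has density at most $M$ on the unit cube in $\bbR^D$, and $\cF$ is the quadratic cost plus a term that depends on labels and outputs. With errors measured in the maximum norm, the exact threshold is then $\beta=-1/(MD)$. In all the results the target is an arbitrary distribution on a compact set, and the potential is only assumed continuous. The three results of \citet{gnot} belong to the case $\kappa=0$.

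\textbf{Notations.} Throughout, $\cX$ is a Polish space, $(\cY,\sd)$ is a compact metric space, and $\bbP\in\cP(\cX)$ is a fixed source. The set $\Pi(\bbP)$ of distributions on $\cX\times\cY$ with first marginal $\bbP$ is convex, and it is compact and metrizable in the weak topology. The second marginal of $\pi$ is $\pi^\cY$, and $\Pi(\bbP,\bbQ)=\{\pi\in\Pi(\bbP):\pi^\cY=\bbQ\}$. Given $\pi_0,\pi_1$, we put $\pi_\alpha=(1-\alpha)\pi_0+\alpha\pi_1$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. The unit cube is $\cU=[-\frac12,\frac12]^D$.

\section{Background}\label{sec-background}

\textbf{Classic OT.} By a \emph{cost function} we mean a continuous $c:\cX\times\cY\to\bbR$ with $\int\max_y|c(x,y)|\,d\bbP(x)<\infty$. The functional $\pi\mapsto\int c\,d\pi$ is continuous on $\Pi(\bbP)$, since truncating $c$ approximates it uniformly. We define the \emph{excess} of a plan by
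\begin{equation}\label{excess}
\Delta_c(\pi)=\int c\,d\pi-\min_{\pi'\in\Pi(\bbP)}\int c\,d\pi'
=\int\Big[c(x,y)-\min_{y'}c(x,y')\Big]d\pi(x,y).
\end{equation}
The second equality follows from a measurable choice of the minimizer $y'$. The excess is nonnegative and affine in $\pi$.

\textbf{General OT.} A \emph{cost functional} is a lower semi-continuous $\cF:\Pi(\bbP)\to\bbR\cup\{+\infty\}$ which is not identically $+\infty$. It need not be convex. The general OT problem is
\[
\Cost(\bbP,\bbQ)=\min_{\pi\in\Pi(\bbP,\bbQ)}\cF(\pi).
\]
When this value is finite, the minimizers $\pi^*$ are called OT plans.

\textbf{Maximin problem and duality gaps.} Let $\bbS$ be an atomless distribution on a Euclidean latent space. A measurable map $T(x,z)$ with values in $\cY$ defines the plan $\pi_T=\Law(x,T(x,z))$, where $(x,z)\sim\bbP\times\bbS$. Every plan in $\Pi(\bbP)$ has this form \citep{not}. For $v\in\cC(\cY)$, let
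\[
\cL(v,\pi)=\cF(\pi)-\int v\,d\pi^\cY+\int v\,d\bbQ,\qquad \cL(v,T)=\cL(v,\pi_T).
\]
The \emph{maximin reformulation} is the identity
\begin{equation}\label{maximin}
\Cost(\bbP,\bbQ)=\sup_{v\in\cC(\cY)}\inf_T\cL(v,T).
\end{equation}
The inner and outer \emph{duality gaps} of a pair $(\hat v,\hat T)$ are
\[
\eps_1=\cL(\hat v,\hat T)-\inf_T\cL(\hat v,T),\qquad
\eps_2=\sup_v\inf_T\cL(v,T)-\inf_T\cL(\hat v,T).
\]
\citet[Theorem 1]{gnot} prove \eqref{maximin} for convex $\cF$, under a monotonicity condition which they note to be removable. If $\cF$ is $\beta$-strongly convex in a metric $\rho$, with $\beta>0$, their Theorem 3 gives
\begin{equation}\label{old-bound}
\rho(\pi_{\hat T},\pi^*)\le\sqrt{2/\beta}\,\big(\sqrt{\eps_1}+\sqrt{\eps_2}\big).
\end{equation}

\section{Related Work: Convex and Non-Convex OT}

\textbf{Convex functionals.} Without strict convexity, an optimal saddle point need not give an OT map. \citet{knot} exhibit such fake solutions for weak costs and remove them with a kernel term. For the quadratic cost, \citet{choi} and \citet{chu} study when they occur and remove them by smoothing the source.

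For the quadratic cost and a source with a bounded density, recent work bounds the error of a plan or potential by its suboptimality, with no regularity assumption on the OT map \citep{merigot,cazelles}. \citet{ford}, \citet{ruan} and \citet{wang} treat larger classes of sources. Much of this work builds on the estimates for convex functions of \citet{cdm}. These are the closest results to ours on the side of error bounds. They concern a \emph{linear} functional, for which \eqref{maximin} is Kantorovich duality.

\textbf{Non-convex functionals.} For weak costs $\int C(x,\pi(\cdot|x))\,d\bbP(x)$, an atomless source allows one to replace $C$ by its convex envelope \citep{abp}. This uses additivity in $x$, which fails for pairwise interactions. For the Gromov--Wasserstein problem, \citet{dumont} obtain optimal maps by linearizing at an optimal plan, and \citet{zhang} derive a dual form with an additional outer minimization over a matrix. That minimization is non-convex in general. It becomes convex under sufficiently strong entropic regularization \citep{rioux}; see \citet{mroueh} for a regularized weak variant. The result of \citet{rioux} is the closest to ours in spirit. In our setting the compensating convexity comes from the source, so no regularizer and no outer variable are needed.

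\section{Maximin Reformulation of the Non-Convex OT}\label{sec-main}

This section states the general results. Their proofs are in Appendix \ref{app-main}.

\subsection{Maximin Reformulation via the Curvature of the Source}\label{sec-maximin}

We compare plans by a function $\rho:\Pi(\bbP)\times\Pi(\bbP)\to[0,\infty)$. It may be any metric. Our main choice is
\[
\rho_\sd(\pi_0,\pi_1)=\E\,\sd(y_0,y_1),
\]
where $x\sim\bbP$ and $y_i\sim\pi_i(\cdot|x)$ are independent given $x$. It vanishes exactly when the two plans are induced by the same deterministic map $y=T(x)$. On deterministic maps it is the $L^1(\bbP)$ distance.

\begin{definition}[$\beta$-convex functional]
Let $\beta\in\bbR$. We call $\cF$ $\beta$-convex in $\rho$ if for all $\pi_0,\pi_1\in\Pi(\bbP)$ and $\alpha\in(0,1)$
\[
\cF(\pi_\alpha)\le(1-\alpha)\cF(\pi_0)+\alpha\cF(\pi_1)-\tfrac\beta2\alpha(1-\alpha)\rho^2(\pi_0,\pi_1).
\]
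\end{definition}

For $\beta<0$ the functional may be concave. The next definition describes the first variations of $\cF$ without assuming that $\cF$ is differentiable.

\begin{definition}[Slope set and its curvature]
A slope set of $\cF$ is a nonempty convex set $\cK$ of cost functions, closed under adding elements of $\cC(\cY)$, such that
\begin{equation}\label{slope}
\cF(\pi')\le\cF(\pi)+\sup_{c\in\cK}\int c\,d(\pi'-\pi)\qquad\text{for all }\pi,\pi'\in\Pi(\bbP).
\end{equation}
It has curvature $\kappa\ge0$ in $\rho$ if every $c\in\cK$ satisfies
\begin{equation}\label{curv}
\Delta_c(\pi_0)+\Delta_c(\pi_1)\ge\tfrac\kappa4\rho^2(\pi_0,\pi_1)\qquad\text{for all }\pi_0,\pi_1\in\Pi(\bbP).
\end{equation}
\end{definition}

Condition \eqref{slope} concerns only plans with equal second marginals, since otherwise the supremum is infinite. For a differentiable $\cF$, it holds by the mean value theorem whenever $\cK$ contains all first variations of $\cF$. It is also preserved by maxima and minima of functionals. Every $\cF$ has a slope set of curvature $0$, namely the set of all cost functions.

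We say that $\cF$ is \emph{$L$-Lipschitz in the output} if $\cF(\Law(x,y'))\le\cF(\Law(x,y))+L\,\E\,\sd(y,y')$ for every random triple $(x,y,y')$ with $x\sim\bbP$.

\begin{theorem}[Maximin reformulation without convexity]\label{thm-maximin}
Let $\cF$ be $\beta$-convex in $\rho$ and have a slope set of curvature $\kappa$ in $\rho$. If $\beta+\kappa\ge0$, then \eqref{maximin} holds for every $\bbQ\in\cP(\cY)$. If, in addition, $\cF$ is $L$-Lipschitz in the output, the supremum is attained at an $L$-Lipschitz potential.
\end{theorem}

Going below $\beta=0$ requires some assumption on the source. If $\bbP$ is a point mass, then $\Cost(\bbP,\bbQ)=\cF(\bbP\times\bbQ)$, and \eqref{maximin} for all $\bbQ$ forces $\cF$ to be convex. We now show that a bounded density gives positive curvature.

Let $\cX=\cA\times\bbR^D$ and write $x=(a,u)$. Here $a$ is side information such as a class label, and the Polish space $\cA$ may be a single point. We call $\bbP$ \emph{$M$-diffuse} if the conditional laws of $u$ given $a$ are supported in $\cU$ and have densities at most $M$. Necessarily $M\ge1$. For $q\in\bbR^D$, put $|q|_*=\E|\langle\xi,q\rangle|$, where $\xi$ is uniform on $\{\pm1\}^D$. Jensen's inequality and the sharp Khintchine inequality \citep{szarek} give, respectively,
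\begin{equation}\label{khintchine}
|q|_*\ge|q|_\infty,\qquad |q|_*\ge|q|/\sqrt2 .
\end{equation}

\begin{definition}[Uniformly twisted cost]
Let $\lambda,\ell>0$ and $\eta\ge0$. A cost function $c(a,u,y)$ of class $C^2$ in $u$ is $(\lambda,\ell,\eta)$-twisted if
\begin{itemize}
\item[(i)] $|\nabla_uc(a,u,y)-\nabla_uc(a,u,y')|_*\ge\lambda\,\sd(y,y')$ for all $a,u,y,y'$;
\item[(ii)] for each $a$ and $i$, the values of $\partial_{u_i}c(a,\cdot,\cdot)$ lie in a closed interval of length $\ell$;
\item[(iii)] $\nabla_u^2c\preceq\eta I_D$ everywhere.
\end{itemize}
\end{definition}

\begin{theorem}[A diffuse source provides curvature]\label{thm-curv}
If $\bbP$ is $M$-diffuse, every $(\lambda,\ell,\eta)$-twisted cost satisfies \eqref{curv} with $\rho=\rho_\sd$ and
\begin{equation}\label{kappa}
\kappa=\frac{\lambda^2}{MD(\ell+\eta)} .
\end{equation}
Consequently, if $\cF$ has a slope set of such costs and is $\beta$-convex in $\rho_\sd$ with $\beta\ge-\kappa$, then \eqref{maximin} holds for every target.
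\end{theorem}

For example, the quadratic cost $\frac12|u-y|^2$ on $\cY=\cU$ has the slope set $-\langle u,y\rangle+\cC(\cY)$. Its elements are $(1,1,0)$-twisted if $\sd$ is the maximum distance, and $(1/\sqrt2,1,0)$-twisted if $\sd$ is Euclidean.

The idea behind the two theorems is as follows. Identity \eqref{maximin} needs convexity only of the optimal value $\bbQ\mapsto\Cost(\bbP,\bbQ)$. When $\cF$ is not convex, a mixture of two plans can cost more than their average. But the mixture splits the mass at source points, which is wasteful for a twisted cost and a diffuse source. A minimax argument yields a single rearrangement, with the same marginals, that recovers this waste for all costs in $\cK$ at once.

\textbf{Relation to prior works.} The case $\kappa=0$ of Theorem \ref{thm-maximin} gives Theorem 1 of \citet{gnot}. Describing a functional by a family of ground costs is in the spirit of \citet{paty}, who treat convex functionals. For the quadratic cost, an inequality of the form \eqref{curv}, with a different dimensional constant, follows from \citet[Theorem 2.2 and Lemma 2.4]{ford}; see also \citet{merigot} and \citet{cazelles}. We prove it directly and obtain the optimal constant. The constant matters here because it is the threshold for \eqref{maximin}.

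\subsection{Error Bounds for Approximate Solutions for Non-Convex OT}\label{sec-error}

Strictly above the threshold, the maximin problem also identifies the plan.

\begin{theorem}[Saddle points and error analysis without convexity]\label{thm-error}
Let $\cF$ be $\beta$-convex in $\rho$ and have a slope set of curvature $\kappa$ in $\rho$, with $\beta+\kappa>0$. Let $\Cost(\bbP,\bbQ)<\infty$ and let $\pi^*$ be an OT plan. Then every pair $(\hat v,\hat T)$ satisfies
\begin{equation}\label{bound}
\rho(\pi_{\hat T},\pi^*)\le2\sqrt{\frac{\eps_1+\eps_2}{\beta+\kappa}} .
\end{equation}
If $\beta+\kappa/2>0$, it also satisfies
\begin{equation}\label{bound2}
\rho(\pi_{\hat T},\pi^*)\le\sqrt{\frac2{\beta+\kappa/2}}\,\big(\sqrt{\eps_1}+\sqrt{\eps_2}\big).
\end{equation}
For $\rho=\rho_\sd$, the following hold as well.
\begin{itemize}
\item[(a)] The OT plan is unique and is induced by a deterministic map $T^*(x)$. Thus the left side of \eqref{bound} equals $\E\,\sd(\hat T(x,z),T^*(x))$.
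\item[(b)] For every $v$, the functional $\cL(v,\cdot)$ has a unique minimizing plan, which is deterministic. If $v$ is an optimal potential, this plan is $\pi^*$.
\end{itemize}
\end{theorem}

\textbf{Relation to prior works.} For $\kappa=0$, inequality \eqref{bound2} is \eqref{old-bound}. For $\kappa>0$, the square-root rate extends to convex functionals with no strict convexity and to non-convex functionals. The rate for the classic quadratic cost is known from the works cited after Theorem \ref{thm-curv}.

\subsection{Sharpness of the Threshold}\label{sec-sharp}

\begin{theorem}[The threshold and the constant are optimal]\label{thm-sharp}
Let $D\ge1$, $M\ge1$, and let $\cY=\cU$ with the maximum distance. Let $\kappa=1/(MD)$, the value of \eqref{kappa} for $(1,1,0)$-twisted costs. There is an $M$-diffuse source such that for every $\beta\le0$ there are continuous functionals $\cF_\beta,\cF'_\beta$ with the following properties. Both are $\beta$-convex in $\rho_\sd$ and have a slope set of $(1,1,0)$-twisted costs. Moreover:
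\begin{itemize}
\item[(a)] If $\beta<-\kappa$ and $\bbQ$ is uniform on the vertices of $\cU$, then \eqref{maximin} fails for $\cF_\beta$, and $\cF'_\beta$ has more than one OT plan.
\item[(b)] If $\beta\ge-\kappa$ and $\cF_\beta$ satisfies $\rho_\sd(\pi_{\hat T},\pi^*)\le C\sqrt{\eps_1+\eps_2}$ for all $\bbQ,\hat v,\hat T$, then $C^2(\beta+\kappa)\ge4$. In particular, no such $C$ exists for $\beta=-\kappa$.
\end{itemize}
\end{theorem}

Rescaling $\cF$ and $\sd$ gives the same conclusion for all parameters $(\lambda,\ell,0)$. For the Euclidean distance, the same examples show that the threshold is sharp up to a factor of $2$.

\section{Learning with Non-Convex Cost Functionals}\label{sec-examples}

We now verify the assumptions for concrete functionals. In this section $\sd$ is Euclidean. The proofs are in Appendix \ref{app-examples}.

\subsection{Fused Gromov--Wasserstein Cost Functional}\label{sec-fgw}

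Let $\cX=\bbR^D$ and $\theta>0$, and consider
\begin{equation}\label{fgw}
\cF(\pi)=\frac12\int|x-y|^2\,d\pi+\theta\iint k(x,y,x',y')\,d\pi(x,y)\,d\pi(x',y').
\end{equation}
The kernel $k$ is symmetric under $(x,y)\leftrightarrow(x',y')$ and measures the distortion of a pair. This is the fused Gromov--Wasserstein functional in which the same coordinates carry the features and the structure. Standard kernels are $(|x-x'|^2-|y-y'|^2)^2$ and $(\langle x,x'\rangle-\langle y,y'\rangle)^2$. Averaging $k$ over distinct pairs in a batch estimates the double integral without bias, so the general algorithm of \citet{gnot} can be run on \eqref{fgw} as it stands.

\begin{corollary}[Smooth distortions]\label{cor-fgw}
Let $\bbP$ be supported in $\cU$ with density at most $M$, and let $\cY=\cU$. Let $k\in C^2(\bbR^{4D})$ satisfy $|\nabla k|\le1$ and $\|\nabla^2k\|_{\rm op}\le1$. If $\theta\le1/(12MD)$, then for every $\bbQ$ identity \eqref{maximin} holds, an optimal potential exists, and conclusions (a), (b) of Theorem \ref{thm-error} hold. Moreover,
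\[
\E|\hat T(x,z)-T^*(x)|\le8\sqrt{MD(\eps_1+\eps_2)} .
\]
\end{corollary}

Any $C^2$ kernel can be brought to this form by a cutoff outside $\cU^4$ and a rescaling. The admissible weight in Corollary \ref{cor-fgw} decreases with $D$. For a specific kernel one can do better by adapting $\rho$ to it.

\begin{theorem}[Dimension-free threshold for a Gaussian source]\label{thm-gauss}
Let $\bbP=\mathcal N(0,I_D)$, let $\cY=\{y\in\bbR^D:|y|\le R\}$, and let $k=(\langle x,x'\rangle-\langle y,y'\rangle)^2$.
\begin{itemize}
\item[(a)] If $\theta R\le1/100$, then for every $\bbQ$ identity \eqref{maximin} and conclusions (a), (b) of Theorem \ref{thm-error} hold, and
\[
\E|\hat T(x,z)-T^*(x)|\le5D^{1/4}\sqrt{R(\eps_1+\eps_2)} .
\]
\item[(b)] If $\theta R\ge1$, then \eqref{maximin} fails for some target with two atoms.
\end{itemize}
\end{theorem}

This functional is concave on each $\Pi(\bbP,\bbQ)$ for every $\theta>0$, as formula \eqref{expand} shows.

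\subsection{Guided Cost Functionals}\label{sec-guided}

Let $a\in\{1,\dots,N\}$ be a class label, let $\bbP$ be $M$-diffuse, and let $\cY=\cU$. For $\gamma>0$, consider
\[
\cF(\pi)=\frac\gamma2\int|u-y|^2\,d\pi+\mathcal H\big(\Law(a,y)\big),
\]
where $\mathcal H$ is lower semi-continuous. The costs $-\gamma\langle u,y\rangle+w(a,y)$, with $w$ continuous, form a slope set for every such $\mathcal H$. Indeed, the supremum in \eqref{slope} is infinite unless the two laws of $(a,y)$ agree. These costs are $(\gamma/\sqrt2,\gamma,0)$-twisted, so $\kappa=\gamma/(2MD)$. Hence Theorem \ref{thm-error} applies when $\mathcal H$ is the convex class-guided term of \citet{gnot}. It continues to apply to non-convex guidance terms with $\beta>-\gamma/(2MD)$.

If the source has no density, the latent noise can supply the curvature. Let $\bbS=\mathcal N(0,I_D)$ and
\[
\cL_\gamma(v,T)=\cL(v,T)-\gamma\,\E\langle z,T(x,z)\rangle .
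\]
Write $\rho_W(\pi_0,\pi_1)=\int\mathbb W_1\big(\pi_0(\cdot|x),\pi_1(\cdot|x)\big)\,d\bbP(x)$, where $\mathbb W_1$ is the Wasserstein-1 distance.

\begin{corollary}[Arbitrary sources]\label{cor-tilt}
Let $\bbP$ be arbitrary, let $\cY\subset\{y\in\bbR^D:|y|\le R\}$, and let $\cF$ be $\beta$-convex in $\rho_W$ with $\beta\le0$. Suppose that $\beta_\gamma=\beta+\gamma/(2R\sqrt D)>0$ and $\Cost(\bbP,\bbQ)<\infty$. Then $\cF(\pi_T)-\gamma\E\langle z,T\rangle$ has an almost everywhere unique minimizer $T_\gamma$ among the maps with $\pi_T^\cY=\bbQ$. The minimum equals $\sup_v\inf_T\cL_\gamma(v,T)$, and
\[
\cF(\pi_{T_\gamma})\le\Cost(\bbP,\bbQ)+\gamma R\sqrt D,\qquad
\E|\hat T(x,z)-T_\gamma(x,z)|\le2\sqrt{(\eps_1+\eps_2)/\beta_\gamma},
\]
where $\eps_1,\eps_2$ are the duality gaps of $(\hat v,\hat T)$ for $\cL_\gamma$.
\end{corollary}

This covers every convex cost functional with every $\gamma>0$. It bounds the error of the stochastic map itself, at the price of the stated bias.

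\textbf{Relation to prior works.} In online learning, random linear perturbations are known to stabilize non-convex minimizers in $L^1$ \citep{agarwal,suggala}. For the quadratic cost, the term $-\gamma\langle z,y\rangle$ has the same effect as the Gaussian smoothing of the source used by \citet{choi}.

\section{Discussion}

The guarantees for the maximin problem are governed by the sum $\beta+\kappa$, of which only the first term measures the convexity of the functional. One \emph{limitation} is that, without a perturbation, our bounds on $\kappa$ need twisted first variations. The pure Gromov--Wasserstein problem is not covered, and Theorem \ref{thm-gauss}(b) shows that \eqref{maximin} can be false when the pairwise term is large. The threshold is sharp for a class of functionals and may be conservative for a given one. Finally, the results are theoretical: they bound the error in terms of the gaps and do not assert that stochastic gradient methods make the gaps small.

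\begin{thebibliography}{99}

\bibitem[Acciaio et al.(2021)]{abp} B. Acciaio, M. Beiglb\"ock, G. Pammer. Weak transport for non-convex costs and model-independence in a fixed-income market. \emph{Mathematical Finance}, 31, 2021.

\bibitem[Agarwal et al.(2019)]{agarwal} N. Agarwal, A. Gonen, E. Hazan. Learning in non-convex games with an optimization oracle. \emph{COLT}, 2019.

\bibitem[Asadulaev et al.(2024)]{gnot} A. Asadulaev, A. Korotin, V. Egiazarian, P. Mokrov, E. Burnaev. Neural optimal transport with general cost functionals. \emph{ICLR}, 2024. arXiv:2205.15403.

\bibitem[Carlier et al.(2025)]{cdm} G. Carlier, A. Delalande, Q. M\'erigot. Quantitative stability of the pushforward operation by an optimal transport map. \emph{Found. Comput. Math.}, 25(4):1259--1286, 2025.

\bibitem[Cazelles et al.(2026)]{cazelles} E. Cazelles, E. Pauwels, L. Portales. Statistical estimation of Monge transport maps via Brenier potentials. arXiv:2604.22366, 2026.

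\bibitem[Choi et al.(2025)]{choi} J. Choi, J. Choi, D. Kwon. Overcoming spurious solutions in semi-dual neural optimal transport: a smoothing approach for learning the optimal transport plan. arXiv:2502.04583, 2025.

\bibitem[Chu et al.(2026)]{chu} R. Chu, J. Choi, D. Kwon. Rate-optimal noise annealing in semi-dual neural optimal transport: tangential identifiability, off-manifold ambiguity, and guaranteed recovery. arXiv:2602.04110, 2026.

\bibitem[Dumont et al.(2022)]{dumont} T. Dumont, T. Lacombe, F.-X. Vialard. On the existence of Monge maps for the Gromov--Wasserstein problem. arXiv:2210.11945, 2022.

\bibitem[Fan(1953)]{fan} K. Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA}, 39:42--47, 1953.

\bibitem[Ford(2026)]{ford} W. Ford. Quantitative stability, coercivity and uniqueness of optimal transport plans. arXiv:2609.35574, 2026.

\bibitem[Korotin et al.(2023a)]{not} A. Korotin, D. Selikhanovych, E. Burnaev. Neural optimal transport. \emph{ICLR}, 2023.

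\bibitem[Korotin et al.(2023b)]{knot} A. Korotin, D. Selikhanovych, E. Burnaev. Kernel neural optimal transport. \emph{ICLR}, 2023.

\bibitem[M\'erigot(2026)]{merigot} Q. M\'erigot. Sharp stability of Brenier maps via quantitative regularity of potentials. hal-05616391, 2026.

\bibitem[Mroueh(2026)]{mroueh} Y. Mroueh. Barycentric weak inner-product Gromov--Wasserstein. arXiv:2608.25145, 2026.

\bibitem[Paty and Cuturi(2020)]{paty} F.-P. Paty, M. Cuturi. Regularized optimal transport is ground cost adversarial. \emph{ICML}, 2020.

\bibitem[Rioux et al.(2024)]{rioux} G. Rioux, Z. Goldfeld, K. Kato. Entropic Gromov--Wasserstein distances: stability and algorithms. \emph{JMLR}, 25(363):1--52, 2024.

\bibitem[Ruan(2026)]{ruan} Y. Ruan. Sharp conditioning and quantitative stability of optimal transport. arXiv:2610.07577, 2026.

\bibitem[Suggala and Netrapalli(2020)]{suggala} A. S. Suggala, P. Netrapalli. Online non-convex learning: following the perturbed leader is optimal. \emph{ALT}, 2020.

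\bibitem[Szarek(1976)]{szarek} S. J. Szarek. On the best constants in the Khinchin inequality. \emph{Studia Math.}, 58:197--208, 1976.

\bibitem[Vayer et al.(2018)]{vayer} T. Vayer, L. Chapel, R. Flamary, R. Tavenard, N. Courty. Fused Gromov--Wasserstein distance for structured objects: theoretical foundations and mathematical properties. arXiv:1811.02834, 2018.

\bibitem[Wang and Wang(2026)]{wang} S. Wang, X. Wang. Quantitative stability of optimal transport via regularization. arXiv:2610.09640, 2026.

\bibitem[Zhang et al.(2024)]{zhang} Z. Zhang, Z. Goldfeld, Y. Mroueh, B. K. Sriperumbudur. Gromov--Wasserstein distances: entropic regularization, duality and sample complexity. \emph{Ann. Statist.}, 52, 2024.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proofs of Results of \S\ref{sec-main}}\label{app-main}

We use two classical results.

\textbf{Minimax theorem} \citep{fan}. Let $A$ be a compact convex subset of a Hausdorff topological vector space and let $B$ be a convex set. Let $J:A\times B\to\bbR$ be convex and lower semi-continuous in the first variable and concave in the second. Then $\min_A\sup_BJ=\sup_B\min_AJ$.

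\textbf{Fenchel--Moreau theorem.} A proper, convex, lower semi-continuous function on a Hausdorff locally convex space equals its biconjugate.

Put $V(\bbQ)=\Cost(\bbP,\bbQ)$ and
\begin{equation}\label{G}
G(v)=\min_{\pi\in\Pi(\bbP)}\Big[\cF(\pi)-\int v\,d\pi^\cY\Big]=\inf_{\bbQ'\in\cP(\cY)}\Big[V(\bbQ')-\int v\,d\bbQ'\Big].
\end{equation}
Then $\inf_T\cL(v,T)=G(v)+\int v\,d\bbQ$. In particular, the right side of \eqref{maximin} is always convex in $\bbQ$.

\begin{lemma}[Simultaneous rearrangement]\label{lem-rearr}
If $\cK$ is a slope set of $\cF$, then every $\pi\in\Pi(\bbP)$ satisfies
\[
V(\pi^\cY)\le\cF(\pi)-\inf_{c\in\cK}\Delta_c(\pi).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem-rearr}]
The function $(\pi',c)\mapsto\int c\,d(\pi'-\pi)$ on $\Pi(\bbP)\times\cK$ is affine in each variable and continuous in $\pi'$. The minimax theorem and \eqref{excess} give
\[
\min_{\pi'\in\Pi(\bbP)}\sup_{c\in\cK}\int c\,d(\pi'-\pi)
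=\sup_{c\in\cK}\min_{\pi'\in\Pi(\bbP)}\int c\,d(\pi'-\pi)
=-\inf_{c\in\cK}\Delta_c(\pi).
\]
Let $\pi'$ attain the minimum on the left. The supremum is finite at $\pi'$, and $\cK$ is closed under adding $\cC(\cY)$. Hence $\pi'$ and $\pi$ have the same second marginal, so $V(\pi^\cY)\le\cF(\pi')$. Now apply \eqref{slope}.
\end{proof}

\begin{lemma}[Convexity and curvature add]\label{lem-add}
Let $\cF$ be $\beta$-convex in $\rho$ and have a slope set of curvature $\kappa$ in $\rho$. For $\alpha\in(0,1)$, put $b(\alpha)=\frac\beta2\alpha(1-\alpha)+\frac\kappa4\min\{\alpha,1-\alpha\}$. Then for all $\pi_0,\pi_1\in\Pi(\bbP)$
\begin{equation}\label{add}
V(\pi_\alpha^\cY)\le(1-\alpha)\cF(\pi_0)+\alpha\cF(\pi_1)-b(\alpha)\rho^2(\pi_0,\pi_1).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem-add}]
The excess is affine and nonnegative. So for every $c\in\cK$, by \eqref{curv},
\[
\Delta_c(\pi_\alpha)\ge\min\{\alpha,1-\alpha\}\big(\Delta_c(\pi_0)+\Delta_c(\pi_1)\big)\ge\tfrac\kappa4\min\{\alpha,1-\alpha\}\rho^2(\pi_0,\pi_1).
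\]
Apply Lemma \ref{lem-rearr} to $\pi_\alpha$ and bound $\cF(\pi_\alpha)$ by $\beta$-convexity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-maximin}]
Since $\cF$ is lower semi-continuous on a compact set, $V$ is bounded below. It is not identically $+\infty$. It is also lower semi-continuous: if $\bbQ_n\to\bbQ$, every subsequence of minimizers for $\bbQ_n$ has a further subsequence converging to an element of $\Pi(\bbP,\bbQ)$.

Apply \eqref{add} with $\alpha=\frac12$ to minimizers for two targets. As $b(\frac12)=(\beta+\kappa)/8\ge0$, the function $V$ is midpoint convex. Iteration gives the convexity inequality for dyadic weights, and lower semi-continuity extends it to all weights.

Extend $V$ by $+\infty$ to the signed measures on $\cY$ with the weak-$*$ topology, in which $\cP(\cY)$ is closed. The Fenchel--Moreau theorem and \eqref{G} give $V(\bbQ)=\sup_v[G(v)+\int v\,d\bbQ]$. This is \eqref{maximin}.

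Now let $\cF$ be $L$-Lipschitz in the output. Given $v$, put $\tilde v(y)=\max_{y'}[v(y')-L\,\sd(y,y')]$, and let $s(y)$ be a measurable maximizer. Then $\tilde v$ is $L$-Lipschitz and $\tilde v\ge v$. For $(x,y)\sim\pi\in\Pi(\bbP)$,
\begin{align*}
\cF(\pi)-\E\,\tilde v(y)&=\cF(\pi)+L\,\E\,\sd(y,s(y))-\E\,v(s(y))\\
&\ge\cF\big(\Law(x,s(y))\big)-\E\,v(s(y))\ge G(v).
\end{align*}
Thus $G(\tilde v)+\int\tilde v\,d\bbQ\ge G(v)+\int v\,d\bbQ$. This objective is continuous in the supremum norm and unchanged by adding constants to $v$. So we may restrict it to the $L$-Lipschitz functions vanishing at a fixed point. They form a compact set by the Arzel\`a--Ascoli theorem, and the supremum is attained.
\end{proof}

\begin{lemma}[Pointwise second difference]\label{lem-point}
Let $c(u,y)$ be continuous on $\bbR^D\times\cY$ and of class $C^2$ in $u$, with $\nabla_u^2c\preceq\eta I_D$. Put $\psi(u)=\min_yc(u,y)$, $g=c-\psi$ and
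\[
\Gamma_h(u)=\eta|h|^2+2\psi(u)-\psi(u+h)-\psi(u-h).
\]
Then $\Gamma_h\ge0$, and for all $u,h,y_0,y_1$
\begin{equation}\label{point}
\big|\langle h,\nabla_uc(u,y_0)-\nabla_uc(u,y_1)\rangle\big|\le g(u,y_0)+g(u,y_1)+\Gamma_h(u).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem-point}]
Taylor's formula gives
\begin{align*}
\psi(u+h)\le c(u+h,y_0)&\le\psi(u)+g(u,y_0)+\langle h,\nabla_uc(u,y_0)\rangle+\tfrac\eta2|h|^2,\\
\psi(u-h)\le c(u-h,y_1)&\le\psi(u)+g(u,y_1)-\langle h,\nabla_uc(u,y_1)\rangle+\tfrac\eta2|h|^2.
\end{align*}
Adding these gives \eqref{point} for one sign, and replacing $h$ by $-h$ gives the other. Taking $y_0=y_1$ to be a minimizer of $c(u,\cdot)$ shows that $\Gamma_h(u)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-curv}]
Fix $a$ and apply Lemma \ref{lem-point} to $c(a,\cdot,\cdot)$. Take $h=t\xi$, where $t\ge0$ and $\xi$ is uniform on $\{\pm1\}^D$. Averaging \eqref{point} over $\xi$ and using (i), we get
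\begin{equation}\label{averaged}
t\lambda\,\sd(y_0,y_1)\le g(u,y_0)+g(u,y_1)+\E_\xi\Gamma_{t\xi}(u).
\end{equation}

We bound the integral of the last term. Let $\Psi(h)=\int_\cU\psi(u+h)\,du$. Then
\[
\partial_i\Psi(h)=\int_{\cU\cap\{u_i=0\}}\big[\psi(u+h+\tfrac12e_i)-\psi(u+h-\tfrac12e_i)\big]\,du,
\]
where the integral is $(D-1)$-dimensional and the section has measure one. By (ii), the difference quotients of all the functions $c(a,\cdot,y)$ in the direction $e_i$ lie in one interval of length $\ell$. The same holds for their minimum $\psi$. Hence $\partial_i\Psi$ is $\ell$-Lipschitz in $h_i$, and for every $h$
\[
\Psi(h)-\tfrac12\big[\Psi(h+te_i)+\Psi(h-te_i)\big]\le\tfrac12\ell t^2 .
\]
Adding the independent coordinates of $t\xi$ one at a time gives $\Psi(0)-\E\Psi(t\xi)\le\frac12D\ell t^2$. Since $\Gamma_h\ge0$ and the conditional density is at most $M$,
\[
\int\E_\xi\Gamma_{t\xi}(u)\,d\bbP(u|a)\le M\Big(\eta Dt^2+2\Psi(0)-2\E\Psi(t\xi)\Big)\le MD(\ell+\eta)t^2 .
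\]

Now integrate \eqref{averaged} over the triple $(x,y_0,y_1)$ that defines $\rho_\sd$. By \eqref{excess},
\[
t\lambda\,\rho_\sd(\pi_0,\pi_1)\le\Delta_c(\pi_0)+\Delta_c(\pi_1)+MD(\ell+\eta)t^2 .
\]
The choice $t=\lambda\rho_\sd(\pi_0,\pi_1)/(2MD(\ell+\eta))$ gives \eqref{curv} with \eqref{kappa}. The last claim follows from Theorem \ref{thm-maximin}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-error}]
Let $e_v(\pi)=\cF(\pi)-\int v\,d\pi^\cY-G(v)\ge0$. By \eqref{G}, we have $G(v)\le V(\pi_\alpha^\cY)-\int v\,d\pi_\alpha^\cY$. Together with \eqref{add}, this yields
\begin{equation}\label{gaps}
b(\alpha)\rho^2(\pi_0,\pi_1)\le(1-\alpha)e_v(\pi_0)+\alpha e_v(\pi_1)\qquad\text{for all }v,\pi_0,\pi_1 .
\end{equation}
By definition, $e_{\hat v}(\pi_{\hat T})=\eps_1$. By Theorem \ref{thm-maximin},
\[
e_{\hat v}(\pi^*)=V(\bbQ)-\inf_T\cL(\hat v,T)=\eps_2 .
\]
So \eqref{gaps} with $\alpha=\frac12$ gives \eqref{bound}. Next, $b(\alpha)\ge\frac12(\beta+\frac\kappa2)\alpha(1-\alpha)$, whence
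\[
\tfrac12\big(\beta+\tfrac\kappa2\big)\rho^2(\pi_{\hat T},\pi^*)\le\inf_{0<\alpha<1}\Big[\frac{\eps_1}\alpha+\frac{\eps_2}{1-\alpha}\Big]=\big(\sqrt{\eps_1}+\sqrt{\eps_2}\big)^2 .
\]
This is \eqref{bound2}.

Let $\rho=\rho_\sd$. If $\pi_0,\pi_1$ are OT plans for $\bbQ$, possibly equal, then \eqref{add} with $\alpha=\frac12$ gives $\rho_\sd(\pi_0,\pi_1)=0$. Thus $y_0=y_1$ almost surely, although they are independent given $x$. So both conditional laws are the same point mass for almost every $x$, which proves (a).

Minimizers of $\cL(v,\cdot)$ exist by compactness, and \eqref{gaps} gives $\rho_\sd=0$ for any two of them. If $v$ is optimal, then $e_v(\pi^*)=0$, so $\pi^*$ is the minimizer. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-sharp}]
\textbf{First}, we define the example. Let $\mu(u)=\min_i|u_i|$ and $\chi(u)=\prod_i\operatorname{sign}u_i$. Choose $r_0\in(0,\frac12]$ with $1-(1-2r_0)^D=1/M$. Let $u$ be uniform on $\{u\in\cU:\mu(u)\le r_0\}$, a set of volume $1/M$. Let $a$ be uniform on $\{\pm1\}$ and independent of $u$. This source is $M$-diffuse.

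The function $f=\chi\mu$ is continuous and is $1$-Lipschitz for the maximum distance on each closed orthant. So it is $1$-Lipschitz on $\cU$. At a vertex it equals $\chi/2$. We call a vertex even if $\chi=1$ and odd otherwise. Put
\begin{align*}
\cF_\beta(\pi)&=\frac12\int|u-y|^2\,d\pi+\frac\beta2\Big(\int f(y)\,d\pi\Big)^2,\\
\cF'_\beta(\pi)&=\frac12\int|u-y|^2\,d\pi+\frac\beta2\Big(\int af(y)\,d\pi\Big)^2 .
\end{align*}
Each integral in parentheses differs by at most $\rho_\sd(\pi_0,\pi_1)$ between $\pi_0$ and $\pi_1$. As $\beta\le0$, both functionals are $\beta$-convex in $\rho_\sd$. They are continuous and Lipschitz in the output.

The costs $-\langle u,y\rangle+w(a,y)$, with $w$ continuous, are $(1,1,0)$-twisted by \eqref{khintchine}. They form a slope set of both functionals: \eqref{slope} is an equality if the laws of $(a,y)$ under $\pi$ and $\pi'$ agree, and its right side is infinite otherwise.

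\textbf{Second}, we construct competing maps. Let $T_0(u)$ be the vertex nearest to $u$. Its law $\bbQ_0$ is uniform on the vertices. Put $W=\frac12\E|u-T_0(u)|^2$, which is the quadratic OT cost for $\bbQ_0$. Flipping a set $J$ of coordinates of $T_0(u)$ raises the quadratic cost by $\sum_{i\in J}|u_i|$.

Fix $0<r<r_0$. If $T_0(u)$ is odd and $\mu(u)<r$, let $T_+(u)$ be obtained from $T_0(u)$ by flipping the coordinate with the smallest $|u_i|$. Otherwise let $T_+(u)=T_0(u)$. Define $T_-$ in the same way with ``even'' in place of ``odd''. Ties have probability zero. The point $T_\pm(u)$ minimizes $\frac12|u-y|^2\mp rf(y)$ over the vertices. Hence its plan $\pi_\pm$ is optimal for the quadratic cost and its own target $\bbQ_\pm$. It is then optimal for $\cF_\beta$ too, because the second term of $\cF_\beta$ depends only on the target.

The parity of $T_0(u)$ is uniform and independent of $\mu(u)$. Also, $\bbP(\mu<r)=M(1-(1-2r)^D)$. As $r\to0$, the mass moved by $T_\pm$ and the additional quadratic cost are therefore
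\[
m=\tfrac12\bbP(\mu<r)=MDr+O(r^2),\qquad
\tfrac12\E\big[\mu\mathbf 1_{\mu<r}\big]=\tfrac12MDr^2+O(r^3)=\tfrac12(\kappa+o(1))m^2 .
\]
Changing an even number of signs preserves the source, commutes with $T_\pm$, and acts transitively on each parity class. Thus $\bbQ_\pm$ gives mass $2^{-D}(1\pm2m\chi(y))$ to the vertex $y$. In particular, $\frac12(\bbQ_++\bbQ_-)=\bbQ_0$ and $\int f\,d\bbQ_\pm=\pm m$. For $\cF_\beta$ we obtain
\begin{equation}\label{values}
V(\bbQ_0)=W,\qquad V(\bbQ_\pm)=\cF_\beta(\pi_\pm)=W+\tfrac12(\beta+\kappa+o(1))m^2 .
\end{equation}

\textbf{Third}, we prove (a). Let $\beta<-\kappa$ and take $r$ so small that $\cF_\beta(\pi_\pm)<W$. For the target $\bbQ_0$ and every $v$,
\[
\inf_T\cL(v,T)\le\tfrac12\big[\cL(v,\pi_+)+\cL(v,\pi_-)\big]=\cF_\beta(\pi_+)<W .
\]
The bound $\cF_\beta(\pi_+)$ does not depend on $v$, so \eqref{maximin} fails.

For $\cF'_\beta$, use $T_+$ when $a=1$ and $T_-$ when $a=-1$. This plan has target $\bbQ_0$ and value $\cF_\beta(\pi_+)<W$. Any plan with this target and $\int af\,d\pi=0$ has value at least $W$. So every OT plan has $\int af\,d\pi\ne0$, and the symmetry $a\mapsto-a$ turns it into a different OT plan.

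\textbf{Fourth}, we prove (b). Let $\beta\ge-\kappa$. By Theorems \ref{thm-maximin} and \ref{thm-curv}, there is $\hat v$ with $G(\hat v)+\int\hat v\,d\bbQ_0=W$. Take the target $\bbQ_+$, the OT plan $\pi^*=\pi_+$, and $\hat T=T_-$. Since \eqref{maximin} holds for $\bbQ_+$, we have $\eps_2=e_{\hat v}(\pi_+)$ as in the previous proof. By \eqref{values},
\[
\eps_1+\eps_2=e_{\hat v}(\pi_-)+e_{\hat v}(\pi_+)=\cF_\beta(\pi_-)+\cF_\beta(\pi_+)-2W=(\beta+\kappa+o(1))m^2 .
\]
On the other hand, $\rho_\sd(\pi_-,\pi_+)\ge\int f\,d(\bbQ_+-\bbQ_-)=2m$. Hence $4\le C^2(\beta+\kappa+o(1))$, and we let $r\to0$.
\end{proof}

\subsection{Proofs of Results of \S\ref{sec-examples}}\label{app-examples}

\begin{proof}[Proof of Corollary \ref{cor-fgw}]
The functional is continuous and Lipschitz in the output. Let $\cK$ be the convex set of costs
\[
-\langle x,y\rangle+2\theta\int k(x,y,x',y')\,d\nu(x',y')+w(y),\qquad\nu\in\Pi(\bbP),\ w\in\cC(\cY).
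\]
If $\pi$ and $\pi'$ have the same second marginal, the symmetry of $k$ gives $\cF(\pi')-\cF(\pi)=\int c\,d(\pi'-\pi)$, where $c$ corresponds to $\nu=\frac12(\pi+\pi')$. So $\cK$ is a slope set.

By the bounds on $k$ and \eqref{khintchine}, its elements are twisted with $\lambda=(1-2\theta)/\sqrt2$, $\ell=1+4\theta$ and $\eta=2\theta$. As $\theta\le\frac1{12}$, Theorem \ref{thm-curv} gives
\[
\kappa=\frac{(1-2\theta)^2}{2MD(1+6\theta)}\ge\frac{25}{108MD}.
\]
With $\delta=\pi_1-\pi_0$, we have
\[
\cF(\pi_\alpha)=(1-\alpha)\cF(\pi_0)+\alpha\cF(\pi_1)-\theta\alpha(1-\alpha)\iint k\,d\delta\,d\delta .
\]
Take two independent copies $(x,y_0,y_1)$ and $(x',y'_0,y'_1)$ of the triple that defines $\rho_\sd$. The bound on $\nabla^2k$ gives
\[
\Big|\iint k\,d\delta\,d\delta\Big|=\Big|\E\sum_{i,j\in\{0,1\}}(-1)^{i+j}k(x,y_i,x',y'_j)\Big|\le\E\big[|y_1-y_0|\,|y'_1-y'_0|\big]=\rho_\sd^2(\pi_0,\pi_1).
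\]
Thus $\cF$ is $\beta$-convex with $\beta=-2\theta\ge-18/(108MD)$, and $\beta+\kappa\ge7/(108MD)>1/(16MD)$. Apply Theorems \ref{thm-maximin} and \ref{thm-error}.
\end{proof}

\begin{lemma}[Curvature of a Gaussian source]\label{lem-gauss}
Let $x=(a,u)$, where $u\sim\mathcal N(0,I_D)$ is independent of $a$, and let $\cY\subset\bbR^D$. Let $c=-\langle u,By\rangle+w(a,y)$, with $w$ bounded and continuous. Suppose that $|By|\le\Lambda$ on $\cY$, where $\Lambda>0$, and that the singular values of $B$ are at least $\sigma\ge0$. Put $C_\pi=\int uy^\top d\pi$. Then
\[
\Delta_c(\pi_0)+\Delta_c(\pi_1)\ge\frac{\sigma^2}{8\Lambda}\max\Big\{\frac{\rho_\sd^2(\pi_0,\pi_1)}{\sqrt D},\ \frac14\|C_{\pi_0}-C_{\pi_1}\|_F^2\Big\}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem-gauss}]
Denote the left side by $\Delta$. For each $a$, we apply Lemma \ref{lem-point} with $\eta=0$. The function $\psi$ is $\Lambda$-Lipschitz, and the estimates on $\Gamma_h$ below are uniform in $a$.

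\textbf{First}, take $h=t\zeta$, where $t\ge0$ and $\zeta$ is an independent standard Gaussian vector. Each of $u\pm t\zeta$ has the law of $\sqrt{1+t^2}\,u$, so
\[
\E\,\Gamma_{t\zeta}(u)\le2\Lambda\big(\sqrt{1+t^2}-1\big)\E|u|\le\Lambda\sqrt D\,t^2 .
\]
Also, $\E|\langle\zeta,q\rangle|\ge|q|/\sqrt2$ for every $q$. Integrating \eqref{point} gives $t\sigma\rho_\sd/\sqrt2\le\Delta+\Lambda\sqrt D\,t^2$. Optimizing over $t$ yields $\Delta\ge\sigma^2\rho_\sd^2/(8\Lambda\sqrt D)$.

\textbf{Second}, take $h=Au$ for a matrix $A$. We claim that
\begin{equation}\label{linear-move}
\E\,\Gamma_{Au}(u)\le8\Lambda\|A\|_F^2 .
\end{equation}
The left side is at most $2\Lambda\E|Au|\le2\Lambda\|A\|_F$. This proves the claim if $\|A\|_F\ge\frac14$.

Let $\|A\|_F<\frac14$. After mollification we may assume that $\psi$ is smooth with a bounded Hessian. For $|s|\le1$, put
\[
S=I_D+sA,\qquad\omega(s)=\E\,\psi(Su),\qquad\psi_s(u)=\psi(Su),\qquad N=S^{-1}A .
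\]
Then $|\nabla\psi_s|\le\frac54\Lambda$ and $\|N\|_F\le\frac43\|A\|_F$. Gaussian integration by parts gives
\[
\omega''(s)=\E\langle\nabla^2\psi_s(u)Nu,Nu\rangle
=\E\big\langle\nabla\psi_s(u),\,(\langle u,Nu\rangle-\tr N)Nu-N^2u\big\rangle .
\]
We have $\E(\langle u,Nu\rangle-\tr N)^2\le2\|N\|_F^2$, $\E|Nu|^2=\|N\|_F^2$ and $\E|N^2u|\le\|N\|_F^2$. By the Cauchy--Schwarz inequality,
\[
|\omega''(s)|\le\tfrac54\cdot\tfrac{16}9\,(1+\sqrt2)\,\Lambda\|A\|_F^2\le8\Lambda\|A\|_F^2 .
\]
Since $\E\,\Gamma_{Au}(u)=2\omega(0)-\omega(1)-\omega(-1)\le\max_{|s|\le1}|\omega''(s)|$, this proves \eqref{linear-move}.

Put $Z=B(C_{\pi_0}-C_{\pi_1})^\top$, so that $\E\langle Au,B(y_0-y_1)\rangle=\langle A,Z\rangle_F$. Integrating \eqref{point} gives $\langle A,Z\rangle_F\le\Delta+8\Lambda\|A\|_F^2$. With $A=Z/(16\Lambda)$, we obtain
\[
\Delta\ge\frac{\|Z\|_F^2}{32\Lambda}\ge\frac{\sigma^2}{32\Lambda}\|C_{\pi_0}-C_{\pi_1}\|_F^2 .\qedhere
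\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-gauss}]
Let $C_\pi=\int xy^\top d\pi$. Expanding the squares in \eqref{fgw} gives
\begin{equation}\label{expand}
\cF(\pi)=\mathrm{const}-\tr C_\pi-2\theta\|C_\pi\|_F^2+H(\pi^\cY),
\end{equation}
where $H(\bbQ)=\frac12\int|y|^2\,d\bbQ+\theta\|\int yy^\top d\bbQ\|_F^2$ is convex. In particular, $\cF$ is continuous on $\Pi(\bbP)$.

(a) For unit vectors $e,e'$, we have $|\langle e,C_\pi e'\rangle|\le R\,\E|\langle e,x\rangle|\le R$. So $\|C_\pi\|_{\rm op}\le R$. If $\pi$ and $\pi'$ have the same second marginal, then
\[
\cF(\pi')-\cF(\pi)=-\int\langle x,By\rangle\,d(\pi'-\pi),\qquad B=I_D+2\theta(C_\pi+C_{\pi'}).
\]
Hence the costs $-\langle x,By\rangle+w(y)$ with $\|B-I_D\|_{\rm op}\le0.04$ and $w\in\cC(\cY)$ form a slope set. Lemma \ref{lem-gauss} applies to them with $\sigma=0.96$ and $\Lambda=1.04R$, for which $\sigma^2/\Lambda\ge0.8/R$. So this slope set has curvature $\kappa=0.4/R$ in the function $\rho$ defined by
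\[
\rho^2=\max\Big\{\rho_\sd^2/\sqrt D,\ \tfrac14\|C_{\pi_0}-C_{\pi_1}\|_F^2\Big\}.
\]
By \eqref{expand},
\[
\cF(\pi_\alpha)-(1-\alpha)\cF(\pi_0)-\alpha\cF(\pi_1)\le2\theta\alpha(1-\alpha)\|C_{\pi_0}-C_{\pi_1}\|_F^2\le8\theta\alpha(1-\alpha)\rho^2 .
\]
Thus $\cF$ is $\beta$-convex in $\rho$ with $\beta=-16\theta$, and $\beta+\kappa\ge0.24/R$. Theorem \ref{thm-maximin} gives \eqref{maximin}. Inequality \eqref{bound} gives $\rho_\sd\le D^{1/4}\rho\le5D^{1/4}\sqrt{R(\eps_1+\eps_2)}$. Finally, $\rho=0$ implies $\rho_\sd=0$, so the proof of parts (a) and (b) of Theorem \ref{thm-error} applies unchanged.

(b) Let $\bbQ_p=p\delta_{Re_1}+(1-p)\delta_{-Re_1}$ for $0<p<1$. Then $H(\bbQ_p)$ does not depend on $p$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $\tau=\Phi^{-1}(p)$ and $j(p)=\varphi(\tau)$.

For $\pi\in\Pi(\bbP,\bbQ_p)$, we have $C_\pi=2R\,qe_1^\top$ with $q=\E[x\mathbf 1_{y=Re_1}]$. Among events of probability $p$, the integral of a standard normal variable is largest on its upper tail, where it equals $j(p)$. Hence $|q|\le j(p)$. The plan that sends $\{x_1>-\tau\}$ to $Re_1$ has $q=j(p)e_1$, so it maximizes both $\tr C_\pi$ and $\|C_\pi\|_F$. Therefore
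\[
V(\bbQ_p)=\mathrm{const}-2Rj(p)-8\theta R^2j(p)^2 .
\]
Since $j'=-\tau$ and $j''=-1/j$,
\[
\frac{d^2}{dp^2}V(\bbQ_p)=\frac{2R}{\varphi(\tau)}-16\theta R^2(\tau^2-1).
\]
At $\tau=\sqrt3$ we have $\varphi(\tau)>0.08$, so this is less than $25R-32\theta R^2<0$. Thus $p\mapsto V(\bbQ_p)$ is not convex. The right side of \eqref{maximin} is convex in $p$, so the two sides differ for some $p$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-tilt}]
Take $\bbP\times\bbS$ as the source, with label $a=x$ and $u=z$. For a joint law $\tilde\pi$ of $(x,z,y)$, let $\pi$ be the law of $(x,y)$, and put
\[
\widetilde\cF(\tilde\pi)=\cF(\pi)-\gamma\int\langle z,y\rangle\,d\tilde\pi .
\]
This is a cost functional on $\Pi(\bbP\times\bbS)$. The pair $(y_0,y_1)$ that defines $\rho_\sd(\tilde\pi_0,\tilde\pi_1)$ is, given $x$, a coupling of $\pi_0(\cdot|x)$ and $\pi_1(\cdot|x)$. Hence $\rho_W(\pi_0,\pi_1)\le\rho_\sd(\tilde\pi_0,\tilde\pi_1)$. As $\beta\le0$, the functional $\widetilde\cF$ is $\beta$-convex in $\rho_\sd$.

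The costs $-\gamma\langle z,y\rangle+w(x,y)$, with $w$ bounded and continuous, form a slope set, because the supremum in \eqref{slope} is infinite unless the laws of $(x,y)$ agree. By Lemma \ref{lem-gauss} with $\sigma=\gamma$ and $\Lambda=\gamma R$, it has curvature $\gamma/(2R\sqrt D)$ in $\rho_\sd$.

Let $\pi^*$ be an OT plan for $\cF$. Drawing $(x,y)\sim\pi^*$ independently of $z$ gives a plan with target $\bbQ$ and $\widetilde\cF=\Cost(\bbP,\bbQ)<\infty$. So Theorems \ref{thm-maximin} and \ref{thm-error} apply to $\widetilde\cF$. By parts (a) and (b) of Theorem \ref{thm-error}, the constrained minimum and all inner minima are attained by deterministic functions of $(x,z)$. They may therefore be taken over maps $T(x,z)$, and the gaps for $\widetilde\cF$ are those of $\cL_\gamma$. This gives uniqueness, the maximin identity and the error bound. Finally,
\[
\cF(\pi_{T_\gamma})\le\Cost(\bbP,\bbQ)+\gamma\,\E\langle z,T_\gamma(x,z)\rangle\le\Cost(\bbP,\bbQ)+\gamma R\sqrt D .\qedhere
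\]
\end{proof}

\end{document}
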